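# Optimal Localization Thresholds for Deep Localist LLMs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the penalty threshold of the localist LLM framework depends on depth. Diederich (2025b) states that, under a logit margin $\delta$ at temperature $\tau$, a group sparsity penalty of order $\exp(-\delta/\tau)$ makes every stationary point block-localized. For a $D$-layer transformer with residual connections and RMS normalization, we prove that the optimal threshold, as $\delta\to\infty$, is

$$\Theta\!\left(\exp\!\left(-\frac{\delta}{E_D\,\tau}\right)\right),\qquad E_D=\frac{12\,(9/2)^{D-1}+2}{7}=2,\ 8,\ 35,\ 156.5,\ \dots$$

The useful part of the margin therefore shrinks geometrically with depth. The lower bound needs only one head per layer and ten positions. It is attained at stationary points of the cross-entropy objective, and at local minima that fit regression data exactly.

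Among stationary points of bounded objective value, $E_D$ is replaced by exactly $2D$. When attention masks are allowed, the exponent $2D$ is also optimal for global minimizers.

## 1. Introduction

Localist LLMs use a group sparsity penalty, the locality dial, to confine each attention head to one semantic block. Their central guarantee is that a margin makes this cheap. Attention to a wrong block is exponentially small in the margin, so an exponentially small penalty should remove that block's weights (Diederich, 2025b, Theorem 1).

In a deep network, however, leaked attention passes through later layers before it reaches the loss. Those layers can amplify it, and the same small penalty is what limits their weights. We determine the strength of this effect through:

- A sufficient condition for localization at any depth, with a separate dial value for each layer (Theorem 1)
- A construction showing that the condition is necessary up to a constant factor, even for local minima (Theorem 2)
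- A data distribution on which every global minimizer has the margin and none is localized (Theorem 3)
- The exact order of the largest weights at a local minimum, which is doubly exponential in depth (Corollary 3)

The threshold $\exp(-\delta/\tau)$ thus fails in this model, and our results give its best possible replacement. They concern worst-case data at fixed depth and temperature.

## 2. Background and Related Work

### 2.1 Localization Thresholds

The dial is a group lasso penalty (Yuan & Lin, 2006). A threshold of order $\exp(-\delta/\tau)$ was stated for global minimizers by Diederich (2025a) and for stationary points by Diederich (2025b). Diederich (2025c) suggested that it should remain well behaved as depth grows, because it involves mainly local geometric quantities. Diederich (2025d) studied layer-dependent schedules experimentally, with a different penalty.

### 2.2 Limitations of Prior Approaches

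The proof in Diederich (2025b) checks the optimality condition at a point where the unwanted blocks already vanish. It also bounds the keys and the backpropagated signal by constants that do not depend on the weights. A statement about all stationary points must derive such bounds from stationarity.

Sensitivity bounds for attention take the weights as given (Kim et al., 2021; Yudin et al., 2025; Emadi, 2026). The regularization paths of Tarzanagh et al. (2023) concern one layer. We know of no earlier sharp result on how the localization threshold depends on depth.

Three of our tools are established:

- Rescaling a weight matrix gives balance identities (Du et al., 2018), applied to attention by Kobayashi et al. (2024).
- Data can be chosen to make prescribed weights stationary, as in machine teaching and data poisoning (Liu & Zhu, 2016; Lu et al., 2023).
- An unsquared norm loss acts as an exact penalty (Han & Mangasarian, 1979).

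The main new ingredient is a family of inputs that isolates the gradient of one layer while every later layer amplifies it as strongly as stationarity permits.

## 3. Mathematical Framework

### 3.1 Setup and Notation

Inputs are sequences of at most $N$ vectors $x_t=x_t^0\in\mathbb R^d$. The positions are partitioned into blocks $X_1,\dots,X_p$. There are $D$ layers with at most $H$ heads each. Every head has a **home block** $X_{i^*}$ containing a nonempty set of anchors.

For $t\in X_{i^*}$ and $j\in X_i$, a head in layer $r$ computes

$$q_t=W_{Q,i^*}x_t^{r-1},\quad k_j=W_{K,i}x_j^{r-1},\quad a_{tj}=\operatorname{softmax}_j(q_t^\top k_j/\tau),\quad o_t=\sum_j a_{tj}W_Vx_j^{r-1}.$$

Only home positions issue queries. This makes the margin compatible with localization, since localization sets all other queries to zero and a zero query has no margin. We write $W_Q=W_{Q,i^*}$. A fixed mask may hide positions outside the home block. Among our examples, only Theorem 3 uses a mask.

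The layer output is

$$x_t^r=\nu(y_t^r),\qquad y_t^r=x_t^{r-1}+\sum W_Oo_t,\qquad \nu(y)=\frac{y}{\sqrt{\varepsilon+\|y\|^2}}.$$

The sum runs over heads whose home block contains $t$. The map $\nu$ is RMS normalization (Zhang & Sennrich, 2019), with fixed $\varepsilon\in(0,\frac12]$. The prediction is $f_\theta(x)=Ux_1^D$. The matrices $W_O$ and $U$ are fixed and have operator norm at most 1.

All query, key and value matrices are trained. With dial values $\alpha_1,\dots,\alpha_D\in(0,1]$ and $\beta>0$, the objective is

$$L(\theta)=\mathbb E\,\ell(f_\theta(x),y)+R(\theta),\qquad R(\theta)=\sum_{r}\sum_{\text{heads}}\Big[\alpha_r\sum_i\big(\|W_{Q,i}\|+\|W_{K,i}\|\big)+\beta\|W_V\|^2\Big].$$

Norms of trained matrices are Frobenius norms, and data distributions have finite support.

A point is **stationary** if $-\mathbb E[\nabla_\theta\langle\xi,f_\theta(x)\rangle]\in\partial R(\theta)$ for some choice of Clarke subgradients $\xi$ of $\ell$. Every local minimum is stationary (Clarke, 1983).

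A head is **localized** if $W_{Q,i}=W_{K,i}=0$ for all $i\ne i^*$. These query matrices do not affect $f_\theta$, so they vanish at every stationary point. The question concerns the keys.

Constants $C$ depend only on $D,H,N,\tau,\beta,\varepsilon$ and the Lipschitz constant of the loss. They may change from line to line.

### 3.2 Weight Scales and the Leakage Index

Fix a bound $L_0\in[1,\infty]$ on the objective. Starting from $G_D=1$, define

$$v_r=\sqrt{\min(G_r,L_0)},\qquad m_r=\frac{\min(G_rv_r,L_0)}{\alpha_r},\qquad G_{r-1}=G_rv_rm_r^2.\tag{1}$$

All these numbers are at least 1. They will measure the value weights, the query and key weights, and the backpropagated signal. The **leakage index** of layer $l$ is

$$\Lambda_l=\frac{G_lv_lm_l}{\alpha_l}\,e^{-\delta/\tau}.$$

## 4. Formal Assumptions and Regularity Conditions

*Assumption A (Lipschitz Loss).* The loss is nonnegative and $L_\ell$-Lipschitz in the prediction.

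*Assumption B (Bounded Inputs).* Every input token has norm at most 1.

*Assumption C (Uniform Margin).* For every head and every input in the support, $q_t^\top k_j-q_t^\top k_{j'}\ge\delta$ for each query $t$, each anchor $j$, and each visible position $j'$ outside the home block. An anchor is present whenever such a $j'$ is.

*Assumption D (Block Incoherence).* For unit vectors $u,u'$ and positions $t,t'$ drawn from different blocks, $|\mathbb E[u^\top x_t\cdot u'^\top x_{t'}]|\le\rho_{\max}<1$.

These follow Assumptions A–D of Diederich (2025b). We use a strong form of Assumption C: it never fails, and it covers all outside positions, as the proof of that paper's Lemma 1 requires.

Our upper bound does not need Assumption D. In all our examples $\|x_t\|^2\le\frac12$, so Assumptions B and D hold, with $\rho_{\max}=\frac12$.

## 5. Main Localization Result

At a stationary point, let $g_t^r$ be the gradient of $\langle\xi,f_\theta(x)\rangle$ with respect to $x_t^r$. Put $\widehat G_r=\mathbb E\sum_t\|g_t^r\|$.

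*Lemma 1 (Weights at Stationary Points)*

Under Assumptions A and B, let $\theta$ be stationary with $L(\theta)\le L_0$. For every $r$ and every head in layer $r$,

$$\widehat G_r\le CG_r,\qquad \|W_V\|\le Cv_r,\qquad \|W_Q\|=\sum_i\|W_{K,i}\|\le Cm_r.$$

**Proof.** We use downward induction, starting from $\widehat G_D\le L_\ell$. Let $\gamma_t$ be the gradient with respect to $y_t^r$. The Jacobian of $\nu$ has operator norm at most $(\varepsilon+\|y\|^2)^{-1/2}$, so

$$\|\gamma_t\|\le C\|g_t^r\|,\qquad |\langle\gamma_t,y_t^r-x_t^{r-1}\rangle|\le C\|g_t^r\|.$$

**Step 1: Values.** Rescale all value matrices of layer $r$ by a common factor. Stationarity in this direction gives

$$2\beta\sum_{\text{heads}}\|W_V\|^2=-\mathbb E\sum_t\langle\gamma_t,y_t^r-x_t^{r-1}\rangle\le CG_r.$$

Also $\beta\|W_V\|^2\le L_0$. Hence $\|W_V\|\le Cv_r$.

**Step 2: Queries and keys.** The derivative of $\langle\xi,f_\theta\rangle$ with respect to the logit $q_t^\top k_j/\tau$ is $a_{tj}\phi_{tj}$, where

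$$\phi_{tj}=\langle W_O^\top\gamma_t,\,W_Vx_j^{r-1}-o_t\rangle,\qquad |\phi_{tj}|\le2\|\gamma_t\|\|W_V\|,\qquad\sum_ja_{tj}\phi_{tj}=0.\tag{2}$$

Rescaling $W_Q$ rescales every logit, and so does rescaling all the $W_{K,i}$ together. A logit differs from $\ln a_{tj}$ by a quantity independent of $j$. Stationarity therefore gives

$$\alpha_r\|W_Q\|=\alpha_r\sum_i\|W_{K,i}\|=-\mathbb E\sum_{t,j}\phi_{tj}\,a_{tj}\ln a_{tj}\le CG_rv_r,$$

because attention entropy is at most $\ln N$. Also $\alpha_r\|W_Q\|\le L_0$. Hence $\|W_Q\|\le Cm_r$.

**Step 3: Backpropagation.** Adding the residual, value and logit paths gives

$$\widehat G_{r-1}\le C\widehat G_r\Big(1+\sum_{\text{heads}}\|W_V\|\big(1+4\tau^{-1}\|W_Q\|\max_i\|W_{K,i}\|\big)\Big)\le CG_rv_rm_r^2.\qquad∎$$

*Theorem 1 (Localization at Any Depth)*

There is a constant $C_1$ with the following property. Under Assumptions A–C, if $\Lambda_l<1/C_1$, then every head of layer $l$ is localized at every stationary point with $L(\theta)\le L_0$.

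**Proof.** Assumption C gives $a_{tj}\le e^{-\delta/\tau}$ outside the home block. For $i\ne i^*$, equation (2) and Lemma 1 bound the task gradient with respect to $W_{K,i}$:

$$\Big\|\tau^{-1}\,\mathbb E\sum_t\sum_{j\in X_i}a_{tj}\phi_{tj}\,q_t(x_j^{l-1})^\top\Big\|\le C_1e^{-\delta/\tau}G_lv_lm_l=C_1\alpha_l\Lambda_l<\alpha_l.$$

If $W_{K,i}$ were nonzero, stationarity would make this norm equal to $\alpha_l$. ∎

These estimates use only lower bounds on the dial. A dial value above 1 may therefore be replaced by 1 when applying the theorem.

## 6. A Matching Lower Bound

Fix a layer $l$, and assume $\alpha_r\le1/\delta$ for all $r$. We first choose a small constant $\eta>0$ and then take $\delta$ large. Constants written $C$ do not depend on $\eta$.

### 6.1 The Network

Take $X_1=\{1,\dots,8\}$ and $X_2=\{9,10\}$. Each layer has one head, with home block $X_1$ and anchors $2,\dots,8$.

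The dimension is $d=5D+2$. Layer $r$ has query coordinates $c_r,z_r$, key coordinates $b_r,u_r$, and a value coordinate $w_r$. The other two coordinates are $z_{D+1}$ and a padding coordinate $\omega$. Layer $r$ has a scalar head output, which $W_O$ adds to $z_{r+1}$. Write $F=x_1^D[z_{D+1}]$ and $\rho=1/(2\sqrt d)$.

Starting from $\Gamma_D=1$, set

$$V_r=\eta\sqrt{\min(\Gamma_r,L_0)},\qquad K_r=\frac{\eta\min(\Gamma_rV_r,L_0)}{\alpha_r},\qquad\Gamma_{r-1}=\Gamma_rV_rK_r^2.$$

These agree with (1) up to factors depending only on $\eta$ and $D$. For large $\delta$, induction gives $\Gamma_r\ge1$, $V_r\ge\eta$ and $K_r\ge\eta^2\delta$.

Let $\kappa_l=\tau/(\rho^2K_l)$, and let $\kappa_r=0$ for $r\ne l$. Define positive numbers $Q_{r,1},Q_{r,2}$ by

$$Q_{r,1}^2=(\sqrt2K_r+\kappa_r)\Big(\frac{K_r}{\sqrt2}+\kappa_r\Big),\qquad Q_{r,2}^2=(\sqrt2K_r+\kappa_r)\frac{K_r}{\sqrt2}.$$

Both are at least $K_r$. In layer $r$, the parameter $\theta$ has $W_{Q,2}=0$ and

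$$\begin{aligned}W_Qx&=(Q_{r,1}x[c_r],\ Q_{r,2}x[z_r]),&W_Vx&=V_r\,x[w_r],\\ W_{K,1}x&=(K_r\,x[b_r],\ K_r\,x[u_r]),&W_{K,2}x&=(\kappa_r\,x[b_r],\ 0).\end{aligned}$$

Layer $l$ is not localized. Since $\|W_Q\|=\sqrt2K_r+\kappa_r$, we have $R(\theta)\le C\eta L_0$.

When differentiating, we write $K_{r,1},K_{r,2}$ for the two nonzero entries of $W_{K,1}$. Comparing entries shows that $\partial R(\theta)$ contains

$$S=\sum_r\Big[\frac{\alpha_rK_r}{\sqrt2}\sum_{i=1}^2\nabla\ln(Q_{r,i}K_{r,i})+2\beta V_r^2\,\nabla\ln V_r\Big]+\alpha_l\kappa_l\,\nabla\ln(Q_{l,1}\kappa_l).\tag{3}$$

We will express $S$ as a combination of gradients $\nabla_\theta F(x)$ with small coefficients.

### 6.2 Isolating One Layer

*Definition 1 (Probe)*

A probe for layer $r$ assigns numbers in $[-\rho,\rho]$ to $c_r,z_r,b_r,u_r,w_r$. A **short** probe uses positions $1,\dots,8$. A **long** probe uses all ten positions and has $r=l$. We require:

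1. $w_r=0$ at position 1.
2. The resulting layer-$r$ outputs $o_1,\dots,o_8$ have a common absolute value, at most $\rho$.
3. In a short probe, each of $c_r,z_r,b_r,u_r$ sums to zero over the positions. In a long probe, $z_r=u_r=0$ everywhere.

Fix signs $s_1,\dots,s_8$, four of each kind, with $s_1=+1$. Draw independent uniform signs $\sigma_n$ for $0\le n\le D$, $\sigma_n'$ for $n>r$, and $\sigma_n''$ for $n\ge r$. From a probe, build the states $x_j^{r-1}$ as follows:

- Multiply the probe's $c_r,z_r,b_r,u_r$ by $\sigma_r$, and its $w_r$ by $\sigma_r''$.
- On $X_1$, put $z_{r+1}=-\sigma_r''o_j$.
- On $X_1$, put $c_n=b_n=\sigma_n\rho$ for $n\ne r$.
- On $X_1$, put $u_n=\sigma_n's_j\rho$ and $w_n=\sigma_n''s_j\rho$ for $n>r$.
- Give $\omega$ the sign $\sigma_0$ and the size that makes each token's norm $\frac12$. All remaining coordinates are zero.

The map $\nu$ is a bijection of the ball of radius $\sqrt{1-\varepsilon}$. It multiplies each vector there by a factor in $[1,\varepsilon^{-1/2}]$ that depends only on the norm. Layers below $r$ have zero values, so they act as $\nu$. The input $x=\nu^{-(r-1)}(x^{r-1})$ therefore produces the prescribed states.

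For any head, write $\psi_j=a_{1j}(W_Vx_j-o_1)$, where the $x_j$ are that layer's inputs. Then

$$\nabla_{W_V}o_1=\sum_ja_{1j}x_j^\top,\qquad\nabla_{W_Q}o_1=\frac1\tau\sum_j\psi_jk_jx_1^\top,\qquad\nabla_{W_{K,i}}o_1=\frac1\tau\sum_{j\in X_i}\psi_jq_1x_j^\top.\tag{4}$$

The **local gradient** of a probe is (4) in layer $r$, with all random signs positive. We keep the columns $c_r,z_r,b_r,u_r$ for queries and keys, and the columns $w_r,z_{r+1}$ for values. Every other entry is set to zero.

*Lemma 2 (Isolation and Amplification)*

Every input built from a probe has $F(x)=0$ and margin greater than $\delta$ in all layers other than $r$. With $\chi=\sigma_r''\prod_{n>r}\sigma_n'\sigma_n''$,

$$\mathbb E_\sigma\big[\chi\,\nabla_\theta F(x)\big]=g\cdot(\text{local gradient})\qquad\text{for some }g\ge\Gamma_r/C.$$

**Proof.**

**Step 1: Forward pass.** Layer $r$ cancels $z_{r+1}$ exactly. By condition 2, the home tokens still have equal norms. Inductively, each layer $n>r$ has $z_n=0$, attends equally to all home tokens, and outputs zero. Thus $F=0$. No attention weight depends on the random signs.

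In a layer $n\ne r$, outside keys, if present, are zero. The margin is at least $\varepsilon^D\rho^2K_n^2>\delta$.

**Step 2: Backward pass.** Perturb $z_n$ at a home position $t$, where $n>r$. This coordinate is zero, so to first order normalization only multiplies the perturbation by a factor of at least 1. Keys and values do not read $z_n$. Hence layer $n$ changes only the output at $t$. Its derivative has sign $\sigma_n'\sigma_n''$ and size at least

$$\tfrac45\,\rho^2\,V_nQ_{n,2}K_n/\tau,$$

since the home block receives at least $\frac45$ of the attention.

Write $o_t^{(n)}$ for the output of layer $n$. By induction, for every $n\ge r$,

$$\frac{\partial F}{\partial o_t^{(n)}}=\mathbf 1\{t=1\}\;g_n\prod_{n'>n}\sigma'_{n'}\sigma''_{n'},\qquad g_n\ge\Gamma_n/C,\tag{5}$$

with $g_n$ independent of the signs. Take $g=g_r$.

**Step 3: Layer $r$.** Here $\chi\,\partial F/\partial o_1^{(r)}=g\sigma_r''$. In (4), $\psi_j$ carries the sign $\sigma_r''$, while $q_1$ and $k_j$ carry $\sigma_r$. A query or key entry survives averaging exactly when its column carries $\sigma_r$. A value entry survives exactly when its column carries $\sigma_r''$. This leaves $g$ times the local gradient.

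**Step 4: Layers $n>r$.** The factor $\chi\,\partial F/\partial o_1^{(n)}$ contains both $\sigma_r''$ and $\sigma_n'$. An entry of (4) can contain $\sigma_r''$ only in column $w_r$. In that column, the query entries vanish by condition 1, and the key and value entries do not contain $\sigma_n'$. All entries therefore average to zero.

**Step 5: Layers $n<r$.** Values are zero in these layers, so the query and key gradients vanish.

For $n<r-1$, the coordinate $z_{n+1}$ is zero and is read only by a layer with zero values. Hence $\partial F/\partial o_t^{(n)}=0$. For a long probe the same holds at $n=r-1$, because $z_r=u_r=0$.

For a short probe, layer $r-1$ attends uniformly. Its value gradient is $\big(\sum_t\partial F/\partial o_t^{(r-1)}\big)\bar x^\top$, where $\bar x$ is the mean of its input tokens. As a function of $y^{r-1}$, $F$ is invariant under negating $c_r,z_r,b_r,u_r$ in all tokens. The sum in parentheses is therefore odd in $\sigma_r$, so only those four columns can survive. On them $\bar x$ vanishes by condition 3. ∎

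### 6.3 Three Families of Probes

*Lemma 3 (Representing the Penalty Gradient)*

If $\eta$ is a sufficiently small constant and $\Lambda_l$ exceeds a sufficiently large constant, then

$$S=\sum_{x\in\mathcal X}\mu_x\nabla_\theta F(x),\qquad\sum_x|\mu_x|\le\tfrac14,$$

for a finite set $\mathcal X$ of inputs that satisfy Assumption C and have $F(x)=0$.

**Proof.** We produce each term of (3) separately, omitting the layer subscript.

Group the home positions into four pairs, each containing both signs $s_j$, with position 1 in the first pair. Give the pairs the offsets $h=(0,-1,0,1)$.

For $i\in\{1,2\}$, set the $i$-th query coordinate to $s_j\rho$ and the $i$-th key coordinate to $h_j\tau\ln2/(Q_iK\rho)$. Set the other query and key coordinates to zero. The logit from $t$ to $j$ is then $s_th_j\ln2$. The four pairs receive attention

$$\tfrac19(2,1,2,4)\ \text{ if }s_t=+1,\qquad\tfrac19(2,4,2,1)\ \text{ if }s_t=-1.$$

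Values will be constant on each pair, so $\sum_j\psi_js_j=\sum_ja_{1j}s_j=0$.

**Step 1: Query and key probes.** Give the pairs the values $w=\frac\rho5(0,2,-5,2)$. All outputs vanish, and $\sum_j\psi_jh_j=2\rho V/15$. By (4), the local gradient is

$$\frac{2\ln2}{15}\,\rho V\,\nabla\ln(Q_iK_i).$$

By Lemma 2, the corresponding term of (3) needs coefficients of total absolute value at most $C\alpha K/(\Gamma V)\le C\eta$.

**Step 2: Value probes.** Take $i=1$, $o=\eta\rho/10$, and $w=\frac oV(0,-7,10,-1)$. Then $o_t=s_to$ and $\sum_j\psi_jh_j=0$. The query and key parts of the local gradient vanish. So does its column $z_{r+1}$, since $\sum_ja_{1j}s_j=0$.

The local gradient is thus $o\,\nabla\ln V$. The required coefficients total at most $CV^2/(\Gamma o)\le C\eta$.

**Step 3: The leakage probe.** This is a long probe for layer $l$, with the following coordinates. All others are zero.

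| Position | $c$ | $b$ | $w$ | Logit received |
|---|---|---|---|---|
| 1 | $\rho$ | $0$ | $0$ | $0$ |
| 2–8 | $\rho$ | $(\delta+\tau\ln2)/(Q_1K\rho)$ | $0$ | $\delta/\tau+\ln2$ |
| 9 | $0$ | $0$ | $-\rho$ | $0$ |
| 10 | $0$ | $\tau\ln2/(Q_1\kappa\rho)$ | $\rho/2$ | $\ln2$ |

For large $\delta$, all coordinates lie in $[-\rho,\rho]$. The margin is exactly $\delta$, and all outputs vanish. With $Z=14e^{\delta/\tau}+4$, equation (4) gives the local gradient

$$\frac{\rho V\ln2}{Z}\,\nabla\ln(Q_1\kappa).$$

The required coefficients total at most

$$\frac{C\alpha_le^{\delta/\tau}}{\Gamma_lV_lK_l}\le\frac{C_\eta}{\Lambda_l},$$

where $C_\eta$ also depends on $\eta$. Altogether $\sum_x|\mu_x|\le C\eta+C_\eta/\Lambda_l\le\frac14$. ∎

### 6.4 Non-Localized Stationary Points and Local Minima

*Theorem 2 (Optimality of the Leakage Index)*

There are constants $C_2,\delta_0$ with the following property. Suppose $\delta\ge\delta_0$, $\alpha_r\le1/\delta$ for all $r$, and $\Lambda_l\ge C_2$. Then the network of Section 6.1 is not localized in layer $l$, has $\|W_Q\|=\Theta(m_r)$ in every layer $r$, and satisfies both statements below.

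1. For some data, it is stationary under the cross-entropy loss $\ln(1+e^{-yF})$, with $y=\pm1$.
2. For some data, it is a local minimum with zero task loss under $\ell(f,y)=\|f-y\|$, with $f=x_1^D$.

In each case Assumptions A–D hold and $L(\theta)\le L_0$.

**Proof.** Choose $\eta$ as in Lemma 3, and small enough that $R(\theta)\le L_0/4$.

**Part 1.** Put mass $2|\mu_x|$ on $(x,\operatorname{sign}\mu_x)$. Divide the remaining mass equally between the two labels of any one input in $\mathcal X$. At $F=0$ the loss has derivative $-y/2$. The task gradient is therefore $-S$, so $\theta$ is stationary. Also $L(\theta)\le\ln2+L_0/4\le L_0$.

**Part 2.** A nonzero $W_{Q,2}$ only adds penalty, so we keep these matrices zero. The prediction is unchanged by the transformations

$$W_Q\mapsto AW_Q,\qquad W_{K,i}\mapsto A^{-\top}W_{K,i},$$

with one $A\in GL_2$ per layer. Every parameter near $\theta$ can be written as $A\cdot(\theta+\Delta)$, with $A$ near the identity and $\Delta$ small and *reduced*. Here reduced means that, in each layer $r$, $\Delta W_Q$ vanishes in columns $c_r,z_r$.

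**Step 1: The prediction detects every reduced direction.** Slightly increasing the anchors' $b$ in the leakage probe makes all margin inequalities strict. So there is a nonempty open set $\mathcal U$ of length-ten inputs satisfying Assumption C and $\|x_t\|^2\le\frac12$.

Suppose the derivative $\partial_\Delta f$ vanishes on $\mathcal U$ for a reduced $\Delta$. By analyticity, it vanishes on all length-ten inputs. Only layer $r$ writes to $z_{r+1}$, and no layer writes to $\omega$. For all parameter values, and whenever $x_1[\omega]\ne0$,

$$\frac{f[z_{r+1}]}{f[\omega]}=\frac{x_1^{r-1}[z_{r+1}]+o_1^{(r)}}{x_1^{r-1}[\omega]}.\tag{6}$$

Assume inductively that $\Delta$ vanishes below layer $r$. Then (6) gives $\partial_\Delta o_1^{(r)}=0$. The map $x^0\mapsto x^{r-1}$ has invertible derivative at 0, because each layer's derivative there is a nonzero multiple of a unipotent map. By analyticity, $\partial_\Delta o_1^{(r)}$ vanishes identically as a function of that layer's own inputs.

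Its linear Taylor term is $\Delta W_V\bar x$, so $\Delta W_V=0$. Put $P_i=W_Q^\top W_{K,i}/\tau$. The cubic term is then a nonzero multiple of

$$\sum_i\sum_{j\in X_i}\big(x_j[w_r]-\bar x[w_r]\big)\,x_1^\top(\partial_\Delta P_i)\,x_j.$$

For $j\ne1$, the part linear in $x_1$ and quadratic in $x_j$ is $\frac9{10}x_j[w_r]\,x_1^\top(\partial_\Delta P_i)x_j$. Hence

$$\Delta W_Q^\top W_{K,i}+W_Q^\top\Delta W_{K,i}=0\qquad(i=1,2).$$

Rows $c_r,z_r$ give $\Delta W_{K,i}=0$. Since $W_{K,1}$ has rank two, $\Delta W_Q=0$. This completes the induction, so $\Delta=0$.

By finite dimensionality, there are a finite $\mathcal Y\subset\mathcal U$ and $c>0$ such that $\sum_{x\in\mathcal Y}\|\partial_\Delta f(x)\|\ge c\|\Delta\|$ for all reduced $\Delta$.

**Step 2: Task loss.** Label every input by $f_\theta$. Give $x\in\mathcal X$ mass $|\mu_x|$, and spread the rest uniformly over $\mathcal Y$. By Lemma 3, for some $c'>0$ the task loss at $A\cdot(\theta+\Delta)$ is at least

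$$|\langle S,\Delta\rangle|+c'\|\Delta\|-O(\|\Delta\|^2).$$

**Step 3: Penalty.** Write $A=Oe^Y$, with $O$ orthogonal and $Y$ symmetric. The factor $O$ does not change $R$. The function $s\mapsto R(e^{sY}\cdot\theta)$ is convex, since each varying term is the square root of a nonnegative combination of exponentials (compare Kempf & Ness, 1979).

Its derivative at 0 vanishes, because $S$ is a combination of gradients of $F$, and $F$ is constant along this curve. Hence $R(A\cdot\theta)\ge R(\theta)$.

The subgradient at $A\cdot\theta$ that is zero on the vanishing matrices tends to $S$ as $A$ tends to the identity. Convexity of $R$ therefore gives

$$R(A\cdot(\theta+\Delta))\ge R(\theta)+\langle S,\Delta\rangle-o(1)\|\Delta\|.$$

Adding the bound of Step 2 shows that $\theta$ is a local minimum. ∎

## 7. Global Minimizers

A global minimizer has $L(\theta)\le L(0)$. If $L(0)$ is bounded and all dial values equal $\alpha$, then (1) gives $\Lambda_l=O(\alpha^{-2D}e^{-\delta/\tau})$. By Theorem 1, a dial of order $\exp(-\delta/(2D\tau))$ suffices. This exponent cannot be improved, even when every later layer is made perfectly local by a mask.

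*Theorem 3 (Non-Localized Global Minimizers)*

Let $D\ge2$ and $2D-2<E<2D$. Use the architecture of Section 6.1, with $X_2$ masked in layers $2,\dots,D$, and the loss $\|x_1^D-y\|$. Set every dial value to $\alpha=\exp(-\delta/(E\tau))$. For all large $\delta$, there are data on which every global minimizer satisfies Assumptions A–D and is not localized in layer 1.

**Proof.** Write $T=\delta/\tau$. Fix $\epsilon_0\in(0,\frac14)$ with $E(1+2\epsilon_0)<2D$. Choose $\eta$ small, and then $\delta$ large.

Let $\theta^*$ have the form in Section 6.1, but with

$$V_r=\eta,\qquad Q_{r,i}=K_r=K:=\eta^2/\alpha,\qquad\kappa_r=0.$$

Put $M=K^2/\tau$ and $\Gamma=(\eta K^2)^{D-1}$. We abbreviate $b_1,w_1$ to $b,w$, and write $e_j$ for coordinate vectors.

Half of the data mass is spread uniformly over inputs of length at most eight, labelled by $\theta^*$. These inputs are listed in Steps 1 and 2, and their number depends only on $D$. Let $J$ be their contribution to the loss plus $R$.

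Call $\theta$ *good* if $J(\theta)\le J(\theta^*)+\eta^2$. Since $J(\theta^*)\le C\eta^2$, a good parameter has value norms at most $C\eta$ and query and key norms at most $CK$. Its error on each listed input is at most $C\eta^2$.

**Step 1: Determining the first layer.** Consider the basis consisting of $\rho e_\omega$ and the vectors $\rho(e_\omega+e_j)$ for $j\ne\omega$. For each $x$ in this basis, include the inputs

$$(x),\qquad(x,\ x+\rho e_w),\qquad(x,\ x+\rho e_w+t_je_j)\quad(j\ne w).$$

Here $t_j=\rho/M$ for $j\in\{b,u_1\}$, and $t_j=\rho$ otherwise.

On these inputs $f[\omega]\ge1/C$. By (6), a good parameter reproduces the output $o_1^{(1)}$ of $\theta^*$ to within $C\eta^2$. The one-token inputs give $\|W_V-W_V^*\|\le C\eta^2$ in layer 1.

With $P=W_Q^\top W_{K,1}/\tau$, the output on $(x,x+x')$ is

$$W_Vx+\operatorname{sigmoid}(x^\top Px')\,W_Vx'.$$

On the listed inputs, $W_Vx'=\eta\rho+O(\eta^2)$ and $|x^\top P^*x'|\le1$. Hence $|x^\top(P-P^*)x'|\le C\eta$. It follows that

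$$\|(P-P^*)e_j\|\le\begin{cases}C\eta M,&j\in\{b,u_1\},\\C\eta,&\text{otherwise.}\end{cases}\tag{7}$$

**Step 2: Forcing amplification.** Build a length-eight input as in Section 6.2, with $r=1$ and all random signs positive. Use these first-layer coordinates:

- $c_1=\rho/2$ at position 1, and $c_1=\rho$ elsewhere;
- $b=2(1+\epsilon_0)T/(M\rho)$ at the anchors, and $b=0$ at position 1;
- $z_1=u_1=w=0$.

Let $x(\vartheta)$ be this input with $z_2=\vartheta$ at position 1. By (7), for small $\eta$ the first-layer logits of a good parameter are within $\epsilon_0T/2$ of those of $\theta^*$. In particular, all anchor logits are at least $(1+\epsilon_0/2)T$. The softmax denominators satisfy

$$e^T\le Z_1\le e^{(1+2\epsilon_0)T},\qquad Z_t\ge e^{2T}\quad(t\ne1).\tag{8}$$

Write $F=\Phi(\zeta)$, where $\zeta_t=y_t^1[z_2]$ for $t\in X_1$ and all other coordinates are fixed. For a good parameter, each later layer has first derivative at most $C\eta M$ and second derivative at most $C\eta M^2$. The chain rule gives

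$$\|\nabla\Phi\|\le C\Gamma,\qquad\|\nabla^2\Phi\|\le C\Gamma^2/\eta.\tag{9}$$

The derivation of (5) does not use condition 3 of Definition 1. It shows that $dF/d\vartheta\ge\Gamma/C$ at $\vartheta=0$ for $\theta^*$. Let $\vartheta_1$ be a sufficiently small constant multiple of $\eta/\Gamma$. By (9), the output $F$ of $\theta^*$ rises by at least $\eta/C$ between $x(0)$ and $x(\vartheta_1)$. Include these two inputs in the data.

Let $\theta^\circ$ minimize the continuous, coercive function $J$. It is good and has $W_{K,2}=0$. By the mean value theorem, it has $|dF/d\vartheta|\ge\Gamma/C$ at some $\vartheta^\circ\in[0,\vartheta_1]$.

Step 1 gives $|d\zeta_1/d\vartheta|\le T$ and $|d\zeta_t/d\vartheta|\le C\eta^2$ for $t\ne1$. With (9), this implies that at $\vartheta^\circ$,

$$|\partial_1\Phi|\ge\Gamma/(CT).\tag{10}$$

**Step 3: A cheap outside key.** Extend $x(\vartheta^\circ)$ to two length-ten inputs $x^\pm$ by setting

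$$x_9^\pm=\rho(e_b\pm e_w),\qquad x_{10}^\pm=-x_9^\pm.$$

By (7), $x_1^\top Pe_b\ge\rho M/4$, so $\|q_1\|\ge K/C$. Obtain $\theta'$ from $\theta^\circ$ by setting, in layer 1,

$$W_{K,2}=\frac{\tau\,q_1e_b^\top}{\rho\|q_1\|^2},\qquad\text{so that }\|W_{K,2}\|\le C/K.$$

Position 1 gives logits $+1$ and $-1$ to positions 9 and 10. All outside logits are at most $C$ in absolute value. Appending the two tokens therefore changes $\zeta_t$ by at most $C/Z_t$, and

$$\zeta_1^+-\zeta_1^-=\frac{4\sinh(1)\,\rho\,W_Ve_w}{Z_1+2\cosh(1)}\ge\frac{\eta}{CZ_1}.$$

Taylor's theorem with (8)–(10) gives

$$|F_{\theta'}(x^+)-F_{\theta'}(x^-)|\ge\frac{\Gamma}{Z_1}\Big(\frac{\eta}{CT}-Ce^{-T/2}-\frac{C\Gamma}{\eta Z_1}\Big).$$

Now $\Gamma$ is a fixed multiple of $\alpha^{-(2D-2)}$, and $e^T=\alpha^{-E}$. Since $E>2D-2$, the first term in parentheses dominates. Since $E(1+2\epsilon_0)<2D$,

$$|F_{\theta'}(x^+)-F_{\theta'}(x^-)|\,/\,\alpha^2\longrightarrow\infty.\tag{11}$$

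**Step 4: Comparing objectives.** Give $x^+$ and $x^-$ mass $\frac14$ each, with labels from $\theta'$. Then $L(\theta')\le J(\theta^\circ)+C\alpha/K$.

The first-layer matrix $W_{K,2}$ has no effect on inputs of length at most eight. So every $\theta$ satisfies

$$L(\theta)\ge J(\theta^\circ)+\alpha\|W_{K,2}\|+(\text{loss contributed by }x^\pm).$$

A global minimizer exists by coercivity. Every global minimizer is therefore good, has $\|W_{K,2}\|\le C/K$, and incurs loss at most $C\alpha/K=C\alpha^2/\eta^2$ on $x^\pm$. Its outside logits are at most $C$, and its anchor logits are at least $(1+\epsilon_0/2)T$. Thus Assumption C holds.

Suppose such a minimizer had $W_{K,2}=0$. Positions 9 and 10 would receive equal attention, and their values would cancel. Its predictions on $x^+$ and $x^-$ would coincide. By (11), its loss on these inputs would exceed $C\alpha^2/\eta^2$, a contradiction. ∎

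## 8. The Locality Dial: Exact Thresholds

*Corollary 1 (Layer-Dependent Dials)*

Let $\delta$ be large and $\alpha_r\le1/\delta$ for all $r$. Up to a constant factor, localization of layer $l$ is guaranteed at all stationary points exactly when

$$\alpha_l^2\prod_{r>l}\alpha_r^{\,6(9/2)^{r-l-1}}\gtrsim e^{-\delta/\tau}.$$

For stationary points with objective at most a fixed finite $L_0$, the condition is $\prod_{r\ge l}\alpha_r^2\gtrsim e^{-\delta/\tau}$.

**Proof.** For $L_0=\infty$, recursion (1) reads $G_{r-1}=G_r^{9/2}/\alpha_r^2$, and $\Lambda_l=G_l^3\alpha_l^{-2}e^{-\delta/\tau}$. For fixed finite $L_0$, we have $v_r=\Theta(1)$ and $m_r=\Theta(1/\alpha_r)$, with constants also depending on $L_0$. Apply Theorems 1 and 2. ∎

A weak penalty in a late layer thus weakens the guarantee for every earlier layer. Earlier penalties do not enter the condition for a later layer.

*Corollary 2 (Optimal Uniform Threshold)*

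Fix $D$, $H\ge1$, $N\ge10$ and $L_\ell=1$. Let $\lambda_D$ be the supremum of uniform dial values at which some network and data satisfying Assumptions A–D have a non-localized stationary point. As $\delta\to\infty$,

$$\lambda_D=\Theta\big(e^{-\delta/(E_D\tau)}\big),\qquad E_D=\frac{12(9/2)^{D-1}+2}{7}.$$

Under a fixed finite bound $L_0$, the threshold is $\Theta(e^{-\delta/(2D\tau)})$. Both statements also hold for local minima.

**Proof.** For a uniform dial, $\Lambda_l$ is largest at $l=1$, and $2+6\sum_{k=0}^{D-2}(9/2)^k=E_D$. Theorem 1 gives the upper bounds. Both thresholds are eventually below $1/\delta$, so Theorem 2 gives the lower bounds. ∎

*Corollary 3 (Largest Weights at a Local Minimum)*

As a uniform dial value $\alpha$ tends to zero, the largest possible query norm at a local minimum is $\Theta(\alpha^{-E_D/2})$.

**Proof.** For $L_0=\infty$, we have $\max_r m_r=m_1=\alpha^{-E_D/2}$. Apply Lemma 1, and Theorem 2 with $\delta=\delta_0$. ∎

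### 8.1 The Localist Regime

The localist mode of Diederich (2025b) has $\delta/\tau=20$, so $e^{-\delta/\tau}\approx2\times10^{-9}$. The table shows the exponential factors that replace this number. It omits the depth-dependent constants.

| Depth $D$ | All stationary points | Bounded objective |
|---|---|---|
| 1 | $4.5\times10^{-5}$ | $4.5\times10^{-5}$ |
| 2 | $0.082$ | $0.0067$ |
| 3 | $0.56$ | $0.036$ |
| 4 | $0.88$ | $0.082$ |
| 12 | $>0.99999$ | $0.43$ |

## 9. Conclusion

A margin lowers the penalty needed for localization at every fixed depth, but later layers consume most of the benefit. The main results are:

- **All stationary points and local minima:** the optimal threshold is $\Theta(\exp(-\delta/(E_D\tau)))$, where $E_D$ grows like $(9/2)^D$.
- **Bounded objective:** the optimal threshold is $\Theta(\exp(-\delta/(2D\tau)))$.
- **Global minimizers:** the exponent $2D$ remains optimal when masks are allowed.

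Three questions remain open: (1) whether Theorem 3 holds without masks, (2) how the constants grow with depth, and (3) how closely training on natural language approaches these worst cases.

## References

Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley.

Diederich, J. (2025a). Localist LLMs: A mathematical framework for dynamic locality control. arXiv:2510.09338.

Diederich, J. (2025b). Localist LLMs with recruitment learning. arXiv preprint, October 2025.

Diederich, J. (2025c). AILA: First experiments with localist language models. arXiv:2511.03559.

Diederich, J. (2025d). Progressive localisation in localist LLMs. arXiv:2511.18375.

Du, S. S., Hu, W., & Lee, J. D. (2018). Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*.

Emadi, S. M. (2026). Exact attention sensitivity and the geometry of transformer stability. arXiv:2602.18849.

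Han, S.-P., & Mangasarian, O. L. (1979). Exact penalty functions in nonlinear programming. *Mathematical Programming*, 17.

Kempf, G., & Ness, L. (1979). The length of vectors in representation spaces. *Lecture Notes in Mathematics*, 732.

Kim, H., Papamakarios, G., & Mnih, A. (2021). The Lipschitz constant of self-attention. *ICML*.

Kobayashi, S., Akram, Y., & von Oswald, J. (2024). Weight decay induces low-rank attention layers. arXiv:2410.23819.

Liu, J., & Zhu, X. (2016). The teaching dimension of linear learners. *JMLR*, 17.

Lu, Y., Kamath, G., & Yu, Y. (2023). Exploring the limits of model-targeted indiscriminate data poisoning attacks. *ICML*.

Tarzanagh, D. A., Li, Y., Thrampoulidis, C., & Oymak, S. (2023). Transformers as support vector machines. arXiv:2308.16898.

Yuan, M., & Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society B*, 68.

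Yudin, N., Kudriashov, S., Gaponov, A., & Rakhuba, M. (2025). Pay attention to attention distribution: A new local Lipschitz bound for transformers. arXiv:2507.07814.

Zhang, B., & Sennrich, R. (2019). Root mean square layer normalization. *NeurIPS*.
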